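\documentclass{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\hcost}{\widehat{\mathrm{cost}}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\mst}{\mathrm{MST}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\light}{\mathrm{Light}}
\newcommand{\val}{\mathrm{val}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\title{Fast Differentially Private Clustering with Additive Error\\ Adapted to the Geometry of the Centers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an $\eps$-differentially private algorithm for $k$-median on $n$ points in a ball of radius $\Lambda$ in $\R^d$. For every set $C$ of $k$ centers, its expected cost is at most $O(1)\cdot\cost(C)+O((d+\log k)\Psi(C)/\eps)$. Here $\Psi(C)$ is the largest total radius of disjoint balls of radius at most $\Lambda$ centered in $C$. It never exceeds $\Lambda$ plus the length of a minimum spanning tree of $C$, so it can be far below the factor $k\Lambda$ of earlier guarantees. For $d\ge2$, the additive error is also $O(dk^{1-1/d}\Lambda/\eps)$. Neither bound depends on $n$, and both are tight up to constants: the second in the worst case, and the first, when $d\ge\log_2k$, at every $C$ among bounds that are monotone in the distances between centers. For any constant $\gamma>0$, the algorithm runs in expected time $\tilde O(nd+k^{1+\gamma})$, which matches the fastest known non-private constant-factor approximations. The upper bounds extend to $k$-means and to approximate differential privacy.
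\end{abstract}

\section{Introduction}
The $k$-median and $k$-means problems ask for $k$ centers that minimize the sum of the distances, or of the squared distances, from the input points to their nearest centers. When the points describe individuals, the centers can leak personal information. \emph{Differential privacy} (DP) limits this leakage~\cite{DR14}. An algorithm $\mathcal A$ is $(\eps,\delta)$-DP if
\[\Pr[\mathcal A(P)\in E]\le e^\eps\Pr[\mathcal A(P')\in E]+\delta\]
for every event $E$ and all inputs $P,P'$ that differ by adding or removing one point. It is $\eps$-DP if this holds with $\delta=0$.

\paragraph{Private Clustering.}
A private algorithm cannot have a purely multiplicative guarantee. It is therefore judged by three quantities: its approximation ratio, its additive error on inputs in a ball of radius $\Lambda$, and its running time. Cohen-Addad et al.~\cite{HST} used tree embeddings to obtain an $\eps$-DP algorithm for $k$-median with running time $\tilde O(ndk^2)$ and expected cost
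\[O(d^{3/2}\log n)\cdot\opt+kd^2\log^2n\cdot\Lambda/\eps .\]
They asked for scalable algorithms with stronger guarantees. We improve all three quantities.

\paragraph{Previous Work.}
Ghazi, Kumar and Manurangsi~\cite{GKM20} match any non-private ratio up to a factor $1+\alpha$ in polynomial time, with additive error $\tilde O((kd+k^{O_\alpha(1)})\Lambda/\eps)$ under $\eps$-DP. At a constant ratio, the error can be made nearly linear in $k$. Under $(\eps,\delta)$-DP, error $\tilde O(k\sqrt d/\eps)$ in the unit ball is achieved in~\cite{CNX21,DHS24}. Under $\eps$-DP, Andersson et al.~\cite{AACH} achieve $\tilde O(kd/\eps)$, even on fully dynamic inputs, spending time $\mathrm{poly}(k,d,\log n)$ per point. For $\eps$-DP and $d=\Omega(\log k)$, a worst-case lower bound of $\Omega(kd/\eps)$ is known~\cite{CNX21}. The $(\eps,\delta)$-DP algorithm of~\cite{CEMNZ22} has constant ratio and total work near-linear in $n$ and polynomial in $k$, with an error that grows as $k^{2.5}+k^{1.01}\sqrt d$. Without privacy, the fastest known constant-factor approximations take time $\tilde O(nd+k^{1+\gamma})$~\cite{DS24,JJLL}.

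These private algorithms are analyzed by charging at least $\Lambda/\eps$ to each center, wherever the centers lie. Guarantees that adapt to the input have been studied for a different task, that of releasing the whole dataset in Wasserstein distance~\cite{FMST24,He26,ZAYA26}. There the error depends on the geometry of all the points.

\paragraph{Our Results and Techniques.}
Our first contribution is an additive error that depends only on the geometry of the centers $C$ against which we compete. We obtain a constant ratio with error $O((d+\log k)\Psi(C)/\eps)$, where $\Psi(C)\le\max\{\Lambda,\mst(C)\}$. For example, if the optimal centers lie on a curve of length $O(\Lambda)$, the error is only logarithmic in $k$. The algorithm does not know the curve, and the data need not lie on it. The same algorithm has worst-case error $O(dk^{1-1/d}\Lambda/\eps)$ for every $d\ge2$. This removes all logarithmic factors from $\tilde O(kd\Lambda/\eps)$, and it is polynomially smaller in fixed dimension.

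Second, the algorithm runs in time $\tilde O(nd+k^{1+\gamma})$. Third, we prove matching lower bounds. In particular, for $d\ge\log_2k$, the function $d\Psi/\eps$ is, up to a constant, the pointwise smallest monotone error bound that any $\eps$-DP algorithm can satisfy. Our approximation ratio is a large constant depending on $\gamma$, and we do not improve on the ratios of~\cite{GKM20,AACH}.

The algorithm grows a set $F$ of candidate centers in rounds. A round looks for dense groups of points whose radius is a small fraction of their distance to $F$, and adds their noisy means to $F$. Three observations drive the analysis.
\begin{itemize}
\item The groups around $C$ that are too light to be detected lie in essentially disjoint balls, because the distance to $F$ is $1$-Lipschitz. This is where $\Psi(C)$ comes from.
\item Each round divides the cost inherited from the previous one by $16$. Early rounds can therefore use geometrically smaller privacy budgets, and composition loses no factor $\log n$.
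\item The damage done by noisy weights on $F$ is governed by the total distance from $F$ to $C$, and we can control that distance even though $|F|$ may exceed $k$.
\end{itemize}

Several ingredients come from earlier work. Repeated private improvement of a solution appears in~\cite{SK18} and in the $k$-means algorithm of~\cite{HST}. Noisy means of heavy hash buckets are used in~\cite{NS18,SK18}. Our sampling rule follows $k$-means$\|$~\cite{BMVKV12}, and distance-based sampling is used for private clustering in~\cite{Online26}. Charging a point only until it is covered goes back to Gupta et al.~\cite{GLMRT10}, and making such an argument purely private by subsampling is due to Ghazi et al.~\cite{GKKMS24}. Our nearest-neighbor structure follows~\cite{IM98,KOR00}, and our non-private subroutine is the greedy algorithm of~\cite{MP03,DS24}.

\section{Preliminaries}
\paragraph{Notations.}
Let $B(x,r)$ be the closed Euclidean ball, and let $\ball=B(0,\Lambda)\subset\R^d$. The input is a multiset $P\subset\ball$ of at most $n$ points. The bound $n\ge\max\{k,2\}$ is public, and $0<\eps\le1$. A \emph{solution} is a nonempty set of at most $k$ points of $\ball$. For a finite multiset $X$ we write
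\[\cost(X,C)=\sum_{x\in X}\dist(x,C)^z,\]
with $z=1$ for $k$-median and $z=2$ for $k$-means. All proofs cover both values of $z$, and they assume $\Lambda=1$ by rescaling.

We fix a constant $\gamma\in(0,1/2]$. The notations $O(\cdot)$ and $\lesssim$ hide factors that depend only on $\gamma$, and $\tilde O(\cdot)$ also hides powers of $\log(nd)$. We work in the real RAM model, with unit-cost rounding, elementary functions and sampling from standard distributions. Privacy concerns the output only.

For a solution $C$, define
\[\Psi_z(C)=\max\sum_j\rho_j^z,\]
where the maximum is over families of pairwise disjoint open balls with centers in $C$ and radii $\rho_j\le\Lambda$. We write $\Psi=\Psi_1$.

\begin{fact}\label{fact:psi}
We have $\Lambda^z\le\Psi_z(C)\le k\Lambda^z$ and $\Psi(C)\le\max\{\Lambda,\mst(C)\}$. If $C$ lies in an affine subspace of dimension $d'\ge z$, then $\Psi_z(C)\le(2\Lambda)^zk^{1-z/d'}$.
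\end{fact}
\begin{proof}
The first claim is immediate. In a family of at least two balls, a spanning tree of $C$ must go from the center of each ball to its outside, so it has length at least $\rho_j$ inside the $j$-th ball. For the last claim, comparing volumes in the subspace gives $\sum_j\rho_j^{d'}\le(2\Lambda)^{d'}$. Now apply H\"older's inequality.
\end{proof}

\paragraph{Differential privacy.}
We use adaptive composition, post-processing, group privacy and the Laplace mechanism~\cite{DR14}, as well as the exponential mechanism~\cite{MT07}. We write $\Lap(b)$ for a variable with density proportional to $e^{-|x|/b}$. The next lemma is a form of the subsampling argument of~\cite{GKKMS24}.

\begin{lemma}\label{lem:sub}
Suppose that $\Pr[\mathcal A(X\cup\{p\})\in E]\le e^2\Pr[\mathcal A(X)\in E]+\delta$ for all $X,p,E$. Keep each input point independently with probability $q\le1/2$, and run $\mathcal A$ on the kept points. This algorithm is $(7q,q\delta)$-DP.
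\end{lemma}
\begin{proof}
If $E$ has probability $a$ on input $P$, then on input $P\cup\{p\}$ it has probability $(1-q)a+qb$ for some $0\le b\le e^2a+\delta$. This lies between $e^{-7q}a$ and $e^{7q}a+q\delta$.
\end{proof}

\paragraph{Dimension Reduction.}
A \emph{Gaussian map} $\pi$ into $\R^m$ is a matrix with independent $\mathcal N(0,1/m)$ entries. For a fixed vector $x$, we have $\E\|\pi x\|^2=\|x\|^2$, and the Chernoff bounds for $\chi^2$ variables give
\begin{equation}\label{eq:jl}
\Pr\big[\|x\|/2\le\|\pi x\|\le2\|x\|\big]\ge1-2e^{-m/4}.
\end{equation}

\paragraph{Randomly-shifted Tilings.}
We use a grid whose cells are thickened so that they overlap. Choose $\lambda\ge1$ with $\sum_{j\in\Z}e^{-\lambda j^2}\le e^{\gamma/24}$, and set $\eta=\gamma/(24\lambda)$ and $\kappa=64/\eta$. A \emph{tiling of width $w$} of $\R^m$ is defined by a uniformly random translate of the lattice $(w/\sqrt m)\Z^m$, whose points we call \emph{anchors}. Let $g(u)$ be the anchor nearest to $u$. The \emph{tile} of an anchor $a$ is
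\[T_a=\{u\in\R^m:\|g(u)-a\|\le\sqrt\eta\,w\}.\]

\begin{lemma}\label{lem:tile}
A tiling of width $w$ has the following properties.
\begin{enumerate}
\item[(i)] Every point lies in at most $e^{\gamma m/12}$ tiles, which can be listed in time $\mathrm{poly}(m)$ each.
\item[(ii)] We have $\|u-g(u)\|\le w/2$ and $T_a\subset B(a,3w/2)$.
\item[(iii)] For $b\ge1$, a ball of radius $bw$ contains at most $(7b)^m$ anchors.
\item[(iv)] Let $\pi$ be the identity or an independent Gaussian map. If $\|x-x'\|\le\beta w$ with $\beta\le1$, then $\Pr[\pi x\notin T_{g(\pi x')}]\le2\beta/\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
The tiles in (i) correspond to the vectors $v\in\Z^m$ with $\|v\|^2\le\eta m$. These can be listed coordinate by coordinate, and their number is at most $e^{\lambda\eta m}\sum_{v\in\Z^m}e^{-\lambda\|v\|^2}\le e^{\gamma m/12}$. Item (ii) holds because grid cells have diameter $w$. For (iii), the cells of the anchors fit in a ball of radius $3bw/2$, and the unit ball has volume at most $(2\pi e/m)^{m/2}\le(18/m)^{m/2}$.

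For (iv), fix $u,u'$ and let $\Delta=u-u'$. The $j$-th coordinate of $g(u)-g(u')$ is an unbiased rounding of $\Delta_j$ to an adjacent multiple of $w/\sqrt m$, so its variance is at most $|\Delta_j|w/\sqrt m$. Hence $\E\|g(u)-g(u')\|^2\le\|\Delta\|^2+w\|\Delta\|$. For $\Delta=\pi(x-x')$, the right side has mean at most $2\beta w^2$. Markov's inequality finishes the proof.
\end{proof}

\paragraph{Nearest Neighbors.}
Set $\theta=2^{-9}$ and $\xi=\theta/n$.

\begin{lemma}\label{lem:ann}
Given a nonempty set $Y\subset\R^{d'}$ of $\mathrm{poly}(n)$ points, one can build in time $\tilde O(|Y|d'+|Y|^{1+\gamma})$ a random map $N:\R^{d'}\to Y$ that can be evaluated in time $\tilde O(d')$. For each fixed $x$ with $\dist(x,Y)\le1/\xi$, with probability at least $1-\xi$ the map is \emph{accurate} at $x$, meaning that $\|x-N(x)\|\le\kappa\max\{\dist(x,Y),\xi\}$.
\end{lemma}
\begin{proof}
For each $r=2^j\xi\in[\xi,2/\xi]$, build $\lceil\log_2(1/\xi)\rceil$ independent tables. A table uses a Gaussian map $\pi$ into dimension $\lceil12\ln(2|Y|)\rceil$ and a tiling of width $w=8r/\eta$. For each tile that meets $\pi Y$, it stores one point of $Y$ whose image is in that tile. A query $x$ looks up $T_{g(\pi x)}$ in every table and returns the closest point found, or a fixed point of $Y$ if there is none. The time bounds follow from Lemma~\ref{lem:tile}(i).

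Take the least $r\ge\max\{\dist(x,Y),\xi\}$. By Lemma~\ref{lem:tile}(iv), a table for $r$ returns some point $y$ with probability at least $3/4$, and then $\|\pi x-\pi y\|\le2w$. By~\eqref{eq:jl}, with probability at least $3/4$ no distance from $x$ to $Y$ shrinks by more than a factor $2$. So, with probability at least $1/2$, the table returns a point within $4w=\kappa r/2$ of $x$.
\end{proof}

For $F\subset\ball$ with a freshly built map $N$, let $\hcost(P,F)=\sum_{p\in P}\|p-N(p)\|^z$. Given $N$, this quantity has sensitivity at most $4$. The map is accurate on all of $P$ with probability at least $1-\theta$, and
\begin{equation}\label{eq:hcost}
\cost(P,F)\le\hcost(P,F),\qquad \E\,\hcost(P,F)\le\kappa^2\cost(P,F)+O(1).
\end{equation}

We also need the non-private algorithm of~\cite{MP03,DS24}. Appendix~\ref{app} proves its guarantee in the weighted form that we use. For weights $\mu\ge0$ on $F$, write $\cost_\mu(S)=\sum_{x\in F}\mu(x)\dist(x,S)^z$.

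\begin{lemma}\label{lem:greedy}
Given a weighted set $F\subset B(0,1)$ of $\mathrm{poly}(n)$ points, one can compute in time $\tilde O(|F|d+|F|^{1+\gamma})$ a solution $S$ such that, with probability at least $3/4$, every solution $C$ satisfies $\cost_\mu(S)\lesssim\cost_\mu(C)+\mu(F)/(n+|F|)$.
\end{lemma}

\section{Algorithm for $k$-Median}\label{sec:main}
\paragraph{Algorithm}
Set $\nu=2^{-11}$, $\sigma=\theta\nu\eta/8$, $A_0=2^{10}\kappa^2$ and $A_1=2+7\log_2(48\kappa)$. Let $A$ be an integer that is sufficiently large in terms of these constants. Algorithm~\ref{alg:main} privately selects among several independent \emph{runs}. A run has an integer parameter $D\ge d$, and it uses
\begin{gather*}
L=\lceil\log_2n\rceil,\qquad R_i=2^{1-i},\qquad i^*=\lfloor(\log_2k)/d\rfloor,\qquad h_i=D+|i-i^*|,\\
K=AkL^2,\qquad M=A^2kDL^3,\qquad m=\min\{d,\lceil12\ln(2M)\rceil\}.
\end{gather*}
A run (Algorithm~\ref{alg:run}) builds $F$ in $L$ rounds, numbered downwards, and then reduces $F$ to $k$ centers. In each round, Algorithm~\ref{alg:find} searches for dense tiles at each scale $R_i$. Its threshold is proportional to $h_i$. The term $|i-i^*|$ makes the probabilities of false detection summable over the scales.

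\begin{theorem}\label{thm:main}
For every constant $\gamma>0$, there is an $\eps$-DP algorithm for $k$-median with expected running time $\tilde O(nd+k^{1+\gamma})$ whose output $S$ satisfies, for every input $P$ and every solution $C$,
\[\E\,\cost(P,S)\le O(1)\cdot\cost(P,C)+O\Big(\frac{d+\log k}{\eps}\Big)\cdot\Psi(C).\]
If $d\ge2$, it also satisfies $\E\,\cost(P,S)\le O(1)\cdot\opt+O(dk^{1-1/d}\Lambda/\eps)$.
\end{theorem}

\begin{algorithm}[ht]
\caption{PrivateClustering($P,\eps$)}\label{alg:main}
\begin{algorithmic}[1]
\For{$j=1,\dots,L$ and $D\in\{d,\ d+\lceil\log_2(2k)\rceil\}$}
\State $S_{j,D}\gets$ Run($P,\ \eps/(8A_1j^2),\ D$).
\EndFor
\State \textbf{Return} $S_{j,D}$ with probability proportional to $2^{-j-1}\exp(-\eps\cdot\hcost(P,S_{j,D})/16)$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Run($P,\eps,D$)}\label{alg:run}
\begin{algorithmic}[1]
\State $F\gets\{0\}$.
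\For{$s=L,L-1,\dots,1$, skipping the round if $|F|>K$}
\State Build a map $N$ for $F$. Let $r(p)=\|p-N(p)\|$ and $\eps_s=2^{-s}\eps$.
\State $U\gets\max\{\hcost(P,F)+\Lap(4/\eps_s),\ 1/\eps_s\}$.
\For{$i=0,\dots,L$}
\State $t_i\gets As^2h_i$ and $q_i\gets\min\{\eps_s,\ A_0kt_iR_i^z/U\}$.
\State $P_i\gets\{p\in P:R_i/8\le r(p)\le3\kappa R_i\}$.
\State Form $X_i$ by keeping each point of $P_i$ independently with probability $q_i$.
\State $Z_i\gets$ FindCenters($X_i,F,R_i,t_i$).
\EndFor
\State $F\gets F\cup Z_0\cup\dots\cup Z_L$.
\EndFor
\State If $|F|>K$, \textbf{return} $\{0\}$.
\State Build a map $N$ for $F$, and let $n_x=|\{p\in P:N(p)=x\}|$ for $x\in F$.
\State $\mu(x)\gets\max\{n_x+\ell_x,\ 1/\eps\}$, with independent $\ell_x\sim\Lap(1/\eps)$.
\State \textbf{Return} the solution given by Lemma~\ref{lem:greedy} for $(F,\mu)$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{FindCenters($X,F,R,t$)}\label{alg:find}
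\begin{algorithmic}[1]
\State Let $\pi$ be the identity if $m=d$, and a Gaussian map into $\R^m$ otherwise.
\State Draw a tiling of $\R^m$ of width $w=\nu R$. Set $\rho=11\kappa R$ and $Z=\emptyset$. All points of $X$ are unmarked.
\State Build a nearest-neighbor map for $\pi F$. Let $y(a)\in F$ be the point whose image it returns on $a$.
\State Call an anchor $a$ \emph{eligible} if $\|a-\pi y(a)\|\le5\kappa R$.
\For{each eligible anchor $a$, in lexicographic order}
\State Let $Y$ be the multiset of unmarked points $p\in X$ with $\pi p\in T_a$.
\State \emph{Accept} $a$ with probability $\min\{1,e^{|Y|-2t}\}$.
\If{$a$ is accepted}
\State Mark the points of $Y$. Draw $v\in\R^d$ with density proportional to $\exp(-t\|v\|/(2\rho))$.
\State $x\gets y(a)+\frac1{\max\{|Y|,t\}}\sum_{p\in Y}\mathrm{clip}(p-y(a))+v$, where clip projects onto $B(0,\rho)$.
\State Add to $Z$ the projection of $x$ onto $\ball$.
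\EndIf
\EndFor
\State \textbf{Return} $Z$.
\end{algorithmic}
\end{algorithm}

\paragraph{Analysis}
Until the proof of Theorem~\ref{thm:main}, we study a single run, and $\eps$ denotes its parameter. Fix a solution $C$. For $i\ge0$, let $C_i$ be a maximal subset of $C$ with pairwise distances greater than $\sigma R_i$. Any point within $\sigma R_i$ of $C$ is then within $2\sigma R_i$ of $C_i$. For $c\in C_i$, let $P(c,i)=P\cap B(c,2\sigma R_i)$. The pair $(c,i)$ is \emph{active} for $F$ if $i\le L$ and
\[R_i/4\le\dist(c,F)\le2R_i.\]
At most $4k$ pairs are active for any $F$. Define
\[H=\max_F\sum_{(c,i)\text{ active for }F}h_iR_i^z,\qquad G=\sum_{i\ge0}h_i|C_i|R_i^z,\qquad\Gamma=H+G/D.\]
Note that $G/D\ge1$. We will show that a run has additive error $O(\Gamma/\eps)$, so we begin by bounding $\Gamma$.

\begin{lemma}\label{lem:gamma}
If $D\ge\log_2(2k)$, then $\Gamma\lesssim D\Psi_z(C)$. If $D=d\ge z+1$, then $\Gamma\lesssim dk^{1-z/d}$.
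\end{lemma}
\begin{proof}
Fix $F$, and take distinct active pairs $(c,i)$ and $(c',i')$ with $i\le i'$ and $i\equiv i'\pmod4$. If $i=i'$, then $\|c-c'\|>\sigma R_i$. Otherwise
\[\|c-c'\|\ge\dist(c,F)-\dist(c',F)\ge R_i/4-R_i/8\ge\sigma R_i.\]
Within a residue class, the open balls of center $c$ and radius $\sigma R_i/2$ are therefore disjoint. This gives $\sum_{\text{active}}R_i^z\lesssim\Psi_z(C)$. The separation of $C_i$ also gives $|C_i|R_i^z\lesssim\Psi_z(C)$ for each $i$.

Suppose that $D\ge\log_2(2k)$. There are at most $D$ levels $i\le\log_2k$, and they have $h_i\le2D$. They contribute $O(D\Psi_z(C))$ to $H$ and $O(D^2\Psi_z(C))$ to $G$. The other levels contribute at most $\sum_{i>\log_2k}(D+i)kR_i^z\lesssim D$ to each. Since $\Psi_z(C)\ge1$, the first claim follows.

Suppose that $D=d\ge z+1$. Comparing volumes gives $|C_i|\le(2^{i+1}/\sigma)^d$. A weighted geometric mean with $|C_i|\le k$ gives $|C_i|\le k^{1-(z+1)/d}(2^{i+1}/\sigma)^{z+1}$. Using this bound for $i\le i^*$, and $|C_i|\le k$ for $i>i^*$, we get
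\[|C_i|R_i^z\lesssim k^{1-z/d}\,2^{-|i-i^*|}.\]
Hence $H\le G\lesssim dk^{1-z/d}$.
\end{proof}

We turn to FindCenters. Let $V=\lceil42\kappa/\nu\rceil^m$. By Lemma~\ref{lem:tile}(iii), a ball of radius $6\kappa R$ contains at most $V$ anchors. The norm of the noise has a Gamma distribution, with $\E\|v\|^2=d(d+1)(2\rho/t)^2$. Every call has $t\ge AD$, and $D\ge d\ge m$. So, for $A$ large enough,
\begin{equation}\label{eq:t}
V^4\le e^t\qquad\text{and}\qquad\E\|v\|^2\le(\theta w)^2.
\end{equation}
Call an acceptance \emph{spurious} if $|Y|<t$. Whatever happened earlier in the call, a given anchor is spuriously accepted with probability at most $e^{-t}$.

\begin{lemma}\label{lem:find}
Let $R=R_i$ with $i\le L$, let $t\ge AD$, and let $|F|\le K$. The output $Z$ of FindCenters($X,F,R,t$) satisfies the following.
\begin{enumerate}
\item[(a)] Suppose that $|X|\le M$, that $c\in\ball$ has $\dist(c,F)\le2R$, and that $|X\cap B(c,2\sigma R)|\ge4t$. Then $\dist(c,Z)\le10\nu R$ with probability at least $1-5\theta$.
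\item[(b)] $\E|Z|\le|X|/t+e^{-t/2}|F|$.
\item[(c)] $\displaystyle\E\,\cost(Z,C)\lesssim\frac{\cost(X,C)+|X|R^z}{t}+e^{-t/2}\big(\cost(F,C)+|C_i|R^z\big)+\frac{|X|}{M^2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $X_c=X\cap B(c,2\sigma R)$ and $a^*=g(\pi c)$. Call an anchor \emph{nearby} if it is within $3w$ of $\pi c$. We exclude five failure events, each of probability at most $\theta$, so that the following hold.
\begin{enumerate}
\item The map $\pi$ preserves, up to a factor $2$, the distance from $c$ to each point of $X\cup F$. This uses~\eqref{eq:jl} and $|X|+|F|\le2M$.
\item At least half of $X_c$ is mapped into $T_{a^*}$. By Lemma~\ref{lem:tile}(iv), each point misses this tile with probability at most $4\sigma/(\nu\eta)=\theta/2$, so Markov's inequality applies.
\item The anchor $a^*$ is eligible. Given item 1, we have $\dist(a^*,\pi F)\le5R$. Since $\xi\le5R\le1/\xi$, Lemma~\ref{lem:ann} applies.
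\item No nearby anchor is spuriously accepted. This fails with probability at most $Ve^{-t}\le\theta$.
\item The noise drawn at the first accepted nearby anchor, if there is one, has norm at most $w$. This uses~\eqref{eq:t}.
\end{enumerate}
Any tile containing the image of a point of $X_c$ has its anchor within $3w/2+4\sigma R\le3w$ of $\pi c$. So if no nearby anchor is accepted before $a^*$, all of $X_c$ is still unmarked when $a^*$ is processed. In that case $|Y|\ge2t$, and $a^*$ is accepted. Thus some nearby anchor is accepted.

Consider the first one, $a$. It has $|Y|\ge t$. By item 1, every $p\in Y$ has $\|p-c\|\le9w$, and $\|y(a)-c\|\le10\kappa R+6w$. Hence $\|p-y(a)\|\le\rho$, and clipping has no effect. The point $x$ is then the mean of $Y$ plus $v$, so it is within $10w$ of $c$. Projecting onto $\ball$ does not increase this distance.

(b) The multisets $Y$ of accepted anchors are disjoint, so at most $|X|/t$ acceptances are not spurious. Each $y\in F$ equals $y(a)$ for at most $V$ eligible anchors. The expected number of spurious acceptances is therefore at most $Ve^{-t}|F|$.

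(c) The center produced at $a$ is within $\rho+\|v\|$ of $y(a)$. Given that $a$ is accepted, its expected contribution to $\cost(Z,C)$ is thus $O(\dist(y(a),C)^z+R^z)$.

Call $p\in X$ \emph{distorted} if $\|\pi(p-y)\|<\|p-y\|/2$ for some $y\in F$. By~\eqref{eq:jl}, this has probability at most $M^{-2}$. A center contributes at most $4$, so the acceptances whose $Y$ contains a distorted point contribute at most $4|X|/M^2$ in expectation.

In any other non-spurious acceptance, each of the at least $t$ points $p\in Y$ satisfies $\|p-y(a)\|\le2(3w/2+5\kappa R)\le\rho$. Averaging over $Y$ gives
\[\dist(y(a),C)^z+R^z\lesssim\big(\cost(Y,C)+|Y|R^z\big)/t.\]
Summing over these disjoint multisets gives the first term of (c).

Finally, the spurious acceptances contribute $O(e^{-t})\sum_{a\text{ eligible}}(\dist(y(a),C)^z+R^z)$. We claim that at most $V^2|C_i|$ eligible anchors have $\dist(y(a),C)\le R$. If $\pi$ is the identity, these anchors are within $6\kappa R$ of $C_i$. Otherwise $|F|\le M\le e^m\le V$, and there are at most $V^2$ eligible anchors in total. This proves the claim. The sum is therefore at most $2V\cost(F,C)+V^2|C_i|R^z$, and~\eqref{eq:t} gives the second term.
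\end{proof}

Let $\omega_s=\eps_s/s^2$. The pair $(c,i)$ is \emph{light} in round $s$ if $\eps_s|P(c,i)|<8t_i$, or equivalently $\omega_s|P(c,i)|<8Ah_i$. Let $\light_s(F)$ be the sum of $|P(c,i)|R_i^z$ over the pairs that are light in round $s$ and active for $F$.

\begin{lemma}\label{lem:round}
Suppose that round $s$ starts from a fixed set $F$ with $|F|\le K$ and ends with $F'$. Then
\begin{align}
\E\,\cost(P,F')&\le\tfrac1{16}\cost(P,F)+O(\cost(P,C)+1/\eps_s)+\light_s(F),\label{eq:r1}\\
\E|F'|&\le(1+3e^{-s})|F|+640A_0kL,\label{eq:r2}\\
\E\,\cost(F',C)&\le(1+O(e^{-s}))\cost(F,C)\notag\\
&\qquad+O\Big(\frac{\omega_s}D\big(\cost(P,C)+\cost(P,F)+1\big)+e^{-s}\frac GD+\frac LM\Big).\label{eq:r3}
\end{align}
\end{lemma}
\begin{proof}
We first bound the sample sizes. If $\ell$ is the Laplace noise in $U$, then $\hcost(P,F)/U\le1+\eps_s|\ell|$, and the right side has mean $5$. Also $|P_i|R_i^z\le64\,\hcost(P,F)$ and $t_i\le2ADL^3$. For $A$ large enough, this gives
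\begin{equation}\label{eq:size}
\E|X_i|\le320A_0kt_i\le\theta M.
\end{equation}

We now prove~\eqref{eq:r1}. Since $F\subset F'$, no distance increases. The points with $\dist(p,F)\le R_L/2\le1/n$ contribute at most $1$ in total. For any other point $p$, choose $i\le L$ with $R_i/2<\dist(p,F)\le R_i$. If $\dist(p,C)>\sigma R_i$, then $p$ contributes $O(\dist(p,C)^z)$. Otherwise, assign $p$ to a pair $(c,i)$ with $p\in P(c,i)$. This pair is active.

Call an active pair \emph{sparse} if $q_i|P(c,i)|<8t_i$. A sparse pair is either light or satisfies $|P(c,i)|R_i^z<8U/(A_0k)$. The points assigned to sparse pairs thus contribute at most $\light_s(F)+32U/A_0$. By~\eqref{eq:hcost}, the last term has mean at most $\cost(P,F)/32+O(1/\eps_s)$.

Now fix an active pair $(c,i)$. All points of $P(c,i)$ are at distance between $R_i/8$ and $3R_i$ from $F$. Hence $P(c,i)\subset P_i$ whenever $N$ is accurate on $P$, which fails with probability at most $\theta$. If this inclusion holds and the pair is not sparse, a Chernoff bound gives $|X_i\cap P(c,i)|\ge4t_i$ except with probability $e^{-t_i}\le\theta$. By~\eqref{eq:size}, $|X_i|>M$ has probability at most $\theta$. Together with Lemma~\ref{lem:find}(a), this yields
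\[\Pr[(c,i)\text{ is not sparse and }\dist(c,F')>10\nu R_i]\le8\theta=1/64.\]
When $\dist(c,F')\le10\nu R_i$, a point $p$ assigned to the pair has $\dist(p,F')\le11\nu R_i\le\dist(p,F)/64$. So the points assigned to non-sparse pairs contribute at most $\cost(P,F)/32$ in expectation. Adding up the cases proves~\eqref{eq:r1}.

For the other two bounds, note that $e^{-t_i/2}\le e^{-s-|i-i^*|}$, which sums over $i$ to at most $3e^{-s}$. Then~\eqref{eq:r2} follows from Lemma~\ref{lem:find}(b) and~\eqref{eq:size}.

For~\eqref{eq:r3}, sum Lemma~\ref{lem:find}(c) over $i$. We have $q_i/t_i\le\omega_s/D$. A point $p$ belongs to at most $\log_2(48\kappa)$ of the sets $P_i$, and for these $R_i\le8r(p)$. Therefore
\[\sum_i\frac{\E[\cost(X_i,C)+|X_i|R_i^z]}{t_i}\lesssim\frac{\omega_s}D\big(\cost(P,C)+\E\,\hcost(P,F)\big).\]
We conclude using~\eqref{eq:hcost}, \eqref{eq:size} and $\sum_i|C_i|R_i^z\le G/D$.
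\end{proof}

The next lemma says that, after the last round, the input is close to $F$ and $F$ is close to $C$.

\begin{lemma}\label{lem:all}
The final set $F$ satisfies $\Pr[|F|>K]\le1/10$, and
\[\E\big[\cost(P,F)\mathbf 1_{|F|\le K}\big]\lesssim\cost(P,C)+\Gamma/\eps,\qquad\E\,\cost(F,C)\lesssim\eps\,\cost(P,C)+\Gamma.\]
\end{lemma}
\begin{proof}
Let $F_s$ be the set after round $s$, with $F_{L+1}=\{0\}$. Since $\prod_{s\ge1}(1+3e^{-s})\le6$, inequality~\eqref{eq:r2} gives $\E|F_1|\le6(1+640A_0kL^2)\le K/10$ for $A$ large enough. Markov's inequality gives the first claim.

Let $\Phi_s=\E[\cost(P,F_s)\mathbf 1_{|F_s|\le K}]$. Then $\Phi_{L+1}\le n$. As $F$ only grows, \eqref{eq:r1} gives
\[\Phi_s\le\Phi_{s+1}/16+b_s,\qquad\text{where }b_s=O(\cost(P,C)+1/\eps_s)+\E\,\light_s(F_{s+1}).\]
By the definition of light pairs, $\light_s(F_{s+1})\le8AH/\omega_s$. Hence
\[\Phi_1\le16^{-L}n+\sum_{s=1}^L16^{1-s}b_s\lesssim\cost(P,C)+\frac{H+1}{\eps}\sum_{s\ge1}s^28^{-s},\]
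which is the second claim.

The third claim needs another bound on the light pairs. For a fixed pair $(c,i)$, the numbers $\omega_s|P(c,i)|$ at least halve when $s$ increases by one. Those below $8Ah_i$ thus sum to at most $16Ah_i$. It follows that $\sum_s\omega_s\light_s(F_{s+1})\le16AG$. Since $\sum_s\omega_s\le\eps$ and $\sum_s\omega_s/\eps_s\le2$, we get
\[\sum_s\omega_sb_s\lesssim\eps\,\cost(P,C)+G.\]
Let $\Sigma=\sum_{s=1}^L\omega_s\Phi_{s+1}$. The term $s=L$ is at most $1$. For $s<L$, the inequality $\omega_s\le8\omega_{s+1}$ gives
\[\omega_s\Phi_{s+1}\le\tfrac12\omega_{s+1}\Phi_{s+2}+8\omega_{s+1}b_{s+1}.\]
So $\Sigma\le1+\Sigma/2+8\sum_s\omega_sb_s$, and $\Sigma\lesssim\eps\,\cost(P,C)+G$.

Now iterate~\eqref{eq:r3}, noting that skipped rounds change nothing. The product of the factors $1+O(e^{-s})$ is $O(1)$. Therefore
\[\E\,\cost(F_1,C)\lesssim1+\frac{\eps\,\cost(P,C)+\Sigma+1}{D}+\frac GD+\frac{L^2}M\lesssim\eps\,\cost(P,C)+\frac GD.\qedhere\]
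\end{proof}

\begin{lemma}\label{lem:run}
With probability at least $3/5$, the output $S$ of a run has $\cost(P,S)\lesssim\cost(P,C)+\Gamma/\eps$.
\end{lemma}
\begin{proof}
Fix the final set $F$, with $|F|\le K$. The output depends on the noise, so we first bound $\sum_x|\ell_x|\dist(x,S)^z$ for all solutions $S$ at once.

For each $i\ge0$, partition $\{x\in F:\dist(x,C)\le\sigma R_i\}$ according to the nearest point of $C_i$. This gives at most $|C_i|$ nonempty \emph{groups of level $i$}, each of diameter at most $4\sigma R_i\le R_i/4$. Define
\[\Xi=\sum_{i\ge0}\ \sum_{Q\text{ of level }i}R_i^z\Big(\sum_{x\in Q}|\ell_x|-\frac{2|Q|}\eps\Big)^+.\]
The sum $\sum_{x\in Q}|\ell_x|$ has mean $a=|Q|/\eps$ and variance $|Q|/\eps^2$. Since $(u-2a)^+\le(u-a)^2/(4a)$ for all $u$, each positive part has mean at most $1/(4\eps)$. Thus $\E\,\Xi\le G/(D\eps)$.

Let $S$ be any solution. For $x\in F\setminus S$, choose $i$ with $R_i/2<\dist(x,S)\le R_i$. If $\dist(x,C)>\sigma R_i$, then $\dist(x,S)\lesssim\dist(x,C)$. Otherwise $x$ belongs to a group of level $i$ whose members are all at distance at least $R_i/4$ from $S$. Summing over all groups with this property,
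\[\sum_{(i,Q)}|Q|R_i^z\le\sum_{x\in F}\ \sum_{i:\,R_i\le4\dist(x,S)}R_i^z\lesssim\cost(F,S).\]
As $\mu\ge1/\eps$, we have $\cost(F,S)/\eps\le\cost_\mu(S)$. It follows that
\begin{equation}\label{eq:noise}
\sum_x|\ell_x|\dist(x,S)^z\lesssim\sum_x|\ell_x|\dist(x,C)^z+\cost_\mu(S)+\Xi.
\end{equation}

The triangle inequality and the bounds $n_x-|\ell_x|\le\mu(x)\le n_x+|\ell_x|+1/\eps$ give
\begin{align*}
\cost(P,S)&\lesssim\hcost(P,F)+\cost_\mu(S)+\sum_x|\ell_x|\dist(x,S)^z,\\
\cost_\mu(C)&\lesssim\hcost(P,F)+\cost(P,C)+\sum_x(|\ell_x|+1/\eps)\dist(x,C)^z.
\end{align*}
Combine these with~\eqref{eq:noise}. Whenever the algorithm of Lemma~\ref{lem:greedy} succeeds, its output has $\cost(P,S)\lesssim W$, where
\[W=\cost(P,C)+\hcost(P,F)+\sum_x(|\ell_x|+1/\eps)\dist(x,C)^z+\Xi+\frac{\mu(F)}{n+|F|}.\]
Given $F$, the third term has mean $2\cost(F,C)/\eps$, and the last has mean at most $2/\eps$. By~\eqref{eq:hcost} and Lemma~\ref{lem:all}, $\E[W\mathbf 1_{|F|\le K}]\lesssim\cost(P,C)+\Gamma/\eps$. Apply Markov's inequality with failure probability $1/20$. The total failure probability is at most $1/10+1/4+1/20=2/5$.
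\end{proof}

\begin{lemma}\label{lem:priv}
Run($P,\eps,D$) is $A_1\eps$-DP.
\end{lemma}
\begin{proof}
We check that FindCenters satisfies the hypothesis of Lemma~\ref{lem:sub} with $\delta=0$. Fix $\pi$, the tiling and the nearest-neighbor map, none of which depends on $X$. Fix a transcript, consisting of all acceptance decisions and all points $x$, and compare its densities on the inputs $X\cup\{p\}$ and $X$.

Along this transcript, the points of $X$ are marked at the same steps in both executions. Adding $p$ can only lower the probability of a rejection. The point $p$ belongs to $Y$ for at most one accepted anchor, and there it multiplies the acceptance probability by at most $e$. At that anchor it moves the clipped average by at most $\rho/t$ if $|Y\setminus\{p\}|<t$, and by at most $2\rho/t$ otherwise. So it multiplies the density of $x$ by at most $e$. The ratio of the two transcript densities is at most $e^2$, as required.

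In round $s$, condition on $F$ and $N$. Releasing $U$ is $\eps_s$-DP. Given $U$, a point $p$ affects only the levels $i$ with $p\in P_i$. There are at most $\log_2(48\kappa)$ of them, and each is $7\eps_s$-DP by Lemma~\ref{lem:sub}. We have $\sum_s\eps_s\le\eps$, and the final noisy counts are $\eps$-DP. Everything else, including the tests on $|F|$, is post-processing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:priv}, the runs in Algorithm~\ref{alg:main} use a total budget of $2\sum_j\eps/(8j^2)\le\eps/2$. The last step is an exponential mechanism with scores of sensitivity $4$, so it is $\eps/2$-DP.

Fix one of the two values of $D$. Call run $j$ \emph{good} if $\hcost(P,S_{j,D})\le O(\cost(P,C)+j^2\Gamma/\eps)$, for a suitable constant. By Lemmas~\ref{lem:run} and~\ref{lem:ann}, the runs are good independently, each with probability at least $\frac35(1-\theta)\ge\frac12$.

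The weights $2^{-j-1}$ of all the candidates sum to at most $1$. Hence, given the scores, the selected score exceeds that of $S_{j,D}$ by more than $16(j+1+u)/\eps$ with probability at most $e^{-u}$. Scores are upper bounds on costs. So if $j$ is the first good run, the expected cost of the output is $O(\cost(P,C)+j^2\Gamma/\eps)$. This case has probability at most $2^{1-j}$. With probability at most $2^{-L}\le1/n$ no run is good, and the cost is then at most $4n$. Summing over the cases,
\[\E\,\cost(P,S)\lesssim\cost(P,C)+\Gamma/\eps.\]
This holds for both values of $D$, so Lemma~\ref{lem:gamma} gives both cost bounds. The running time is given by Lemma~\ref{lem:time} below, once $\gamma$ is replaced by $\gamma/4$.
\end{proof}

\section{Fast Implementation}\label{sec:time}
Privacy requires that even an empty tile be accepted with some probability, and there are too many empty tiles to visit. We sample the accepted ones directly.

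\begin{lemma}\label{lem:time}
The output distribution of Algorithm~\ref{alg:main} can be sampled exactly in expected time $\tilde O(nd+k^{1+4\gamma})$.
\end{lemma}
\begin{proof}
Consider a call to FindCenters. Call an anchor \emph{occupied} if its tile meets $\pi X$. By Lemma~\ref{lem:tile}(i), each point lies in $O(M^\gamma)$ tiles. After projecting the points, we can thus list the occupied anchors, compute $y(a)$ for each and process them in order, all in time $\tilde O(|X|M^\gamma)$. This excludes the averages, which take time $O(d)$ per marked point and per output.

An unoccupied eligible anchor marks nothing, and it is accepted independently with probability $e^{-2t}$. For each $y\in F$, consider $V$ coins of bias $e^{-2t}$. The $j$-th coin stands for the $j$-th anchor of $B(\pi y,5\kappa R)$, if that anchor exists. We generate the indices of the successful coins by geometric jumps. Only if there is a success do we list the anchors of this ball. We then accept those that have a successful coin, are unoccupied and satisfy $y(a)=y$.

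The listing is done coordinate by coordinate. It takes time $\tilde O(V)$, because each feasible prefix extends to an anchor of $B(\pi y,6\kappa R)$. By~\eqref{eq:t}, the expected time per point of $F$ is $\tilde O(1+V^2e^{-2t})=\tilde O(1)$. With Lemmas~\ref{lem:ann} and~\ref{lem:find}(b), a call takes expected time $\tilde O((|X|+|F|)(d+M^\gamma))$.

There are $O(L^3)$ calls. Each has $|F|\le K=\tilde O(k)$ and, by~\eqref{eq:size}, $\E|X|\le\min\{n,M\}$, where $M=\tilde O(kd)$. All remaining steps take time $\tilde O(nd+k^{1+\gamma})$ by Lemmas~\ref{lem:ann} and~\ref{lem:greedy}. The total is
\[\tilde O\big(nd+\min\{n,kd\}\cdot(kd)^\gamma\big).\]
If $(kd)^\gamma\le d$, this is $\tilde O(nd)$. Otherwise $d\le k^{2\gamma}$, and $(kd)^{1+\gamma}\le k^{1+4\gamma}$.
\end{proof}

\section{Extension to $k$-Means and to Approximate Privacy}
Sections~\ref{sec:main} and~\ref{sec:time} hold for both values of $z$. For $z=2$ they prove the following.

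\begin{theorem}\label{thm:means}
For every constant $\gamma>0$, there is an $\eps$-DP algorithm for $k$-means with expected running time $\tilde O(nd+k^{1+\gamma})$ and expected cost $O(\cost(P,C)+(d+\log k)\Psi_2(C)/\eps)$ for every solution $C$. If $d\ge3$, its expected cost is also $O(\opt+dk^{1-2/d}\Lambda^2/\eps)$.
\end{theorem}

With Gaussian noise, the dependence on the dimension drops to $\sqrt d$.

\begin{theorem}\label{thm:approx}
For $z\in\{1,2\}$, $\delta\in(0,1/2)$ and constant $\gamma>0$, there is an $(\eps,\delta)$-DP algorithm with expected running time $\tilde O(nd+k^{1+\gamma})$ whose output $S$ satisfies, for every solution $C$,
\[\E\,\cost(P,S)\lesssim\cost(P,C)+\frac{\sqrt{d\ln(1/\delta)}+\log_2(2k\log_2n)}{\eps}\,\Psi_z(C).\]
\end{theorem}
\begin{proof}
Let $D=\lceil\sqrt{d\ln(1/\delta)}+\log_2(2kL)\rceil$. If $D>d+\log_2(2k)$, the $\eps$-DP algorithm already meets the bound. Otherwise, run Algorithm~\ref{alg:main} with this single value of $D$. In FindCenters, give $v$ independent centered Gaussian coordinates of standard deviation $3\sqrt{\ln(2/\delta)}\cdot2\rho/t$.

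The analysis used $D\ge d$ only to obtain~\eqref{eq:t}. We now have $m\le\lceil12\ln(2M)\rceil=O(D\log A)$ and $\E\|v\|^2=O(\rho^2D^2/t^2)$, with constants independent of $A$. Since $t\ge AD$, both parts of~\eqref{eq:t} hold for $A$ large enough. Moreover $M=\tilde O(kd)$ still holds. The cost and time bounds follow as before.

In the proof of Lemma~\ref{lem:priv}, the point $p$ changes the distribution of at most one point $x$. On input $X\cup\{p\}$, the log-ratio of the two densities of this point is distributed as $\mathcal N(a^2/2,a^2)$, for some $a\le1/(3\sqrt{\ln(2/\delta)})$. It exceeds $1$ with probability at most $\delta$. So Lemma~\ref{lem:sub} applies, and each affected call in round $s$ is $(7\eps_s,\eps_s\delta)$-DP. Over all runs, rounds and affected levels, the first parameters sum to at most $\eps\le1$. The second parameters therefore sum to at most $\delta$.
\end{proof}

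\section{Lower Bounds}
Call a function $f$ on solutions \emph{monotone} if $f(C')\le f(C)$ whenever $C'$ is the image of a subset of $C$ under a map that increases no distance. Constants, $|C|$, the diameter and $\Psi_z$ are all monotone. The next theorem shows that the additive errors in Theorems~\ref{thm:main} and~\ref{thm:means} are tight, whatever the ratio and the running time. It uses the standard packing method~\cite{HT10}. For $d=\Omega(\log k)$, part (a) is the known bound of~\cite{CNX21}.

\begin{theorem}\label{thm:lower}
Let $n\ge k\lceil d/\eps\rceil$. Suppose that an $\eps$-DP algorithm outputs a solution $S$ with $\E\,\cost(P,S)\le\alpha\cdot\cost(P,C)+f(C)$ for all inputs $P$ and solutions $C$, where $\alpha<\infty$. Then:
\begin{enumerate}
\item[(a)] $\sup_Cf(C)=\Omega(dk^{1-z/d}\Lambda^z/\eps)$.
\item[(b)] If $d\ge\log_2k$ and $f$ is monotone, then $f(C)=\Omega(d\Psi_z(C)/\eps)$ for every solution $C$.
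\end{enumerate}
\end{theorem}
\begin{proof}
Take at most $k$ disjoint open balls, with centers $c_j\in\ball$ and radii $\rho_j\le1$. Let $B_j$ be the open ball of center $c_j/2$ and radius $\rho_j/2$. These balls are also disjoint. Draw independent uniform points $x_j\in B(c_j/2,\rho_j/8)$, and let $C'=\{x_j\}_j\subset\ball$. Let $P$ consist of $\tau=\lceil d/\eps\rceil$ copies of each $x_j$, so that $\cost(P,C')=0$.

Let $\beta=1/500$. Let $E_j$ be the event that $|S\cap B_j|\le2^d$ and $\dist(x_j,S)\le\beta\rho_j$. Any center that close to $x_j$ lies in $B_j$. If the copies of $x_j$ are removed from $P$, then $S$ is independent of $x_j$, and comparing volumes gives $\Pr[E_j]\le2^d(8\beta)^d$. Since $\eps\tau\le2d$, group privacy gives $\Pr[E_j]\le(16e^2\beta)^d\le1/4$ on input $P$. Averaging over the $x_j$ and the algorithm,
\begin{equation}\label{eq:lb}
\E\,\cost(P,S)\ge\tau\sum_j(\beta\rho_j)^z\Big(\frac34-\Pr\big[|S\cap B_j|>2^d\big]\Big).
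\end{equation}
For some outcome of $C'$, the value $f(C')$ is therefore at least the right side of~\eqref{eq:lb}.

For (a), a maximal subset of $\ball$ with pairwise distances at least $k^{-1/d}$ has at least $k$ points, again by comparing volumes. We can thus take $k$ balls of radius $k^{-1/d}/2$. At most $k/3$ of the $B_j$ contain more than $2^d$ points of $S$. So the right side of~\eqref{eq:lb} is $\Omega(\tau k^{1-z/d})$.

For (b), take a family that attains $\Psi_z(C)$. As $k\le2^d$, the right side of~\eqref{eq:lb} equals $\frac34\tau\beta^z\Psi_z(C)$. For $j\ne l$ we have
\[\|x_j-x_l\|\le\tfrac12\|c_j-c_l\|+\tfrac18(\rho_j+\rho_l)\le\|c_j-c_l\|.\]
Monotonicity gives $f(C)\ge f(C')$.
\end{proof}

\section{Conclusion}
Private $k$-median and $k$-means admit constant-factor approximations that are as fast as the best known non-private ones, and whose additive error is governed by how spread out the centers are. For $k$-median, this error is optimal in the worst case for every $d\ge2$, and optimal among monotone bounds for $d\ge\log_2k$. Our constants are large, and we have not evaluated the algorithm experimentally. We leave open whether the term $\log k$ in Theorem~\ref{thm:main} can be removed in low dimension, and whether the same additive error is achievable in polynomial time together with the best non-private ratio.

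\appendix
\section{Supplementary Material -- The Weighted Non-Private Step}\label{app}
The algorithm and charging argument below are those of Mettu and Plaxton~\cite{MP03}, with approximate neighborhoods as in Dupr\'e la Tour and Saulpic~\cite{DS24}. We include them to cover weights and to avoid any assumption on the aspect ratio.

\begin{proof}[Proof of Lemma~\ref{lem:greedy}]
Let $r_j=2(8\kappa)^{-j}$ for $0\le j\le J$, where $J$ is the least index with $r_J\le1/(n+|F|)$.

\emph{Neighborhoods.} Draw one Gaussian map $\pi$ into dimension $\lceil12\ln(2|F|)\rceil$. With probability at least $7/8$, it preserves all distances in $F$ up to a factor $2$. Assume that it does. For each radius $r$ of the form $r_j$, $5\kappa r_j$ or $30\kappa^2r_j$, draw $O(\log n)$ independent tilings of width $16r/\eta$. Each tiling associates with $x\in F$ the set $\{y\in F:\pi y\in T_{g(\pi x)}\}$. Let $N_r(x)$ be the union of these sets, and let $\mu_r(x)$ be the largest of their weights.

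By Lemma~\ref{lem:tile}, each such set lies in $B(x,\kappa r)$, and it contains any given point of $F\cap B(x,r)$ with probability at least $3/4$. It therefore contains at least half the weight of $B(x,r)$ with probability at least $1/2$. By a union bound, with overall probability at least $3/4$, all $x$ and $r$ satisfy
\[F\cap B(x,r)\subset N_r(x)\subset B(x,\kappa r),\qquad\tfrac12\mu(B(x,r))\le\mu_r(x)\le\mu(B(x,\kappa r)).\]
We assume this from now on. A \emph{node} is a pair $(x,j)$ with $x\in F$ and $0\le j\le J$. Its value is $\val(x,j)=r_j^z\mu_{r_j}(x)$. The bounds above imply $\val(x,j+1)\le\val(x,j)$.

\emph{Algorithm.} Initially all nodes are available. Repeat the following $k$ times, or until no node is available. Start a \emph{chain} at an available node of largest value. From a node $(x,j)$ with $j<J$, move to its \emph{successor}: the node $(y,j+1)$ of largest value with $y\in N_{5\kappa r_j}(x)$. When the chain ends at $(u,J)$, add $u$ to $S$, and make unavailable every node $(y,l)$ with $y\in N_{30\kappa^2r_l}(u)$.

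For each nonempty tile, we store its members, its weight and its best candidate successor. We sort the nodes by value once, and we scan each tile at most once for removals. By Lemma~\ref{lem:tile}(i), the total time is $\tilde O(|F|d+|F|^{1+\gamma})$.

\emph{Separating the chains.} All nodes that follow $(x,j)$ in a chain lie within $10\kappa^2r_j$ of $x$. Let $\phi$ be the largest value of a node that is available at the end, or $0$ if there is none. Every chain starts with value at least $\phi$. Define its \emph{tail} as the part that begins at its last node of value at least $\phi$. Call $B(x,2\kappa r_j)$ the \emph{region} of the node $(x,j)$. We claim that nodes in different tails have disjoint regions.

Suppose that the region of a node $(x,j)$ of a chain ending at $u$ meets the region of a node of a later chain, which starts at $(y,l)$. Then
\[\|x-y\|\le2\kappa r_j+11\kappa^2r_l\qquad\text{and}\qquad\|u-y\|\le11\kappa^2(r_j+r_l).\]
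The node $(y,l)$ was still available, so $\|u-y\|>30\kappa^2r_l$. This forces $l>j$, and hence $\|x-y\|\le5\kappa r_j$. The successor of $(x,j)$ then has value at least $\val(y,j+1)\ge\val(y,l)\ge\phi$. So $(x,j)$ is not in the tail of its chain, which proves the claim.

\emph{Charging.} Moving each center of $C$ to its nearest point of $F$ loses a factor at most $2^z$, so assume $C\subset F$. For $c\in C$, set $e(c)=0$ if $\dist(c,S)\le30\kappa^3r_J$. Otherwise, let $j(c)\ge1$ be the least $j$ with $\dist(c,S)>30\kappa^3r_j$, and set $e(c)=\val(c,j(c))$. This node is available at the end, so $e(c)\le\phi$. Also $\dist(c,S)\lesssim r_{j(c)}$. Hence the points of $B(c,r_{j(c)})$ pay $O(e(c))$ in $S$, and any other point $x$ has $\dist(x,S)\lesssim\|x-c\|$. Therefore
\[\cost_\mu(S)\lesssim\cost_\mu(C)+\sum_{c\in C}e(c)+r_J\,\mu(F).\]
It remains to show that $\sum_ce(c)\le\cost_\mu(C)$. If the algorithm stopped early, every $e(c)$ is zero. So assume that there are $k$ tails.

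Call a node \emph{covered} if its region meets $C$. For an uncovered node $(x,j)$, the points of $B(x,\kappa r_j)$ pay at least $\val(x,j)$ in $C$. Consider a tail that has a covered node. Let $(x,j)$ be its last covered node, and match the tail with a center $c$ in the region of that node. By the claim, different tails receive different centers. We have $\dist(c,S)\le11\kappa^2r_j$, so either $e(c)=0$ or $j<j(c)\le J$. In the second case, the successor of $(x,j)$ is uncovered and has value at least $\val(c,j+1)\ge e(c)$.

Since $|C|\le k$, the remaining centers can be matched with distinct remaining tails. The first node of such a tail is uncovered and has value at least $\phi\ge e(c)$. We have now charged every positive $e(c)$ to an uncovered node of at least that value, and these nodes lie in different tails. Their regions are disjoint, so $\sum_ce(c)\le\cost_\mu(C)$.
\end{proof}

\end{document}
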